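# A Universal Machine for Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference from an independent random sample of an unknown Borel structure. Background knowledge is a set $T$ of sentences of first-order logic with the quantifier "for a set of positive probability." It may concern unobservable relations, but it assigns no numerical probabilities. The target is the truth-value of a sentence, or the mean of a finite-valued quantity definable in the same language. We construct one Turing machine which, given $T$, converges to the target with exponentially small error probability whenever any method, computable or not, converges to it in every model of $T$. When the target can only be approximated, the machine's worst-case limiting error is at most twice the best possible. Almost sure convergence survives independent corruption of the data at a known rational rate below $1/2$. Universality fails once background knowledge may include an equation between two probabilities.

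## 1 Introduction

Osherson, Stob & Weinstein (1991), henceforth OSW, proved that one Turing machine, given a first-order theory as background knowledge, finds in the limit the truth-value of every sentence whose truth-value any scientist can find. Their scientist is shown the whole of a countable world, without error. Uncountable worlds are admitted on the assumption that the part shown is an elementary substructure. OSW also proved that their theorem, in a form allowing unobserved vocabulary, holds for no regular logic that effectively and properly extends first-order logic and has the Löwenheim-Skolem property.

Much empirical inquiry proceeds instead from random samples. A sample need not be an elementary substructure, it carries information in its frequencies, and the questions asked of it are often numerical. We show that a universal machine exists in this setting too, for a language stronger than first-order logic. Section 2 defines the paradigm. Section 3 presents the machine and characterizes the solvable problems. Section 4 treats noisy data. Section 5 shows that the restriction we place on background knowledge cannot be dropped.

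The theory begun by OSW is developed in Martin & Osherson (1998). In statistics, conditions for the existence of consistent estimates and tests were given by Le Cam & Schwartz (1960), Cover (1973), Dembo & Peres (1994) and Genin & Kelly (2017). These results do not provide one algorithm that passes from the axioms of an arbitrary problem to its solution. Terwijn (2005) learns first-order sentences from samples under an approximate notion of truth, whereas truth in our paradigm is exact.

Several of our tools are borrowed. The measure quantifier and its Borel semantics are due to H. Friedman (see Steinhorn, 1985). We need a calculus that relates several structures at once, and we prove its required properties directly. Building structures by repeatedly splitting cells follows Petrov & Vershik (2010) and Ackerman, Freer & Patel (2016). Optimizing over hypothetical colorings of a sample is related to the nondeterministic testing of Lovász & Vesztergombi (2013). Certifying inequalities by finite averaging is familiar from Razborov (2007), and bracketing a parameter by bounds from Manski (2003).

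Here is the picture to be formalized. Nature chooses a structure and a probability measure on its domain, subject to axioms $T$. The axioms may say which things never happen and which happen with positive probability, but not how often. The scientist draws individuals independently, learns the observable facts about them, and announces an estimate after each draw.

The machine of OSW searches for existential-universal reformulations of its question. That method fails here, because a solvable question need not be equivalent to any sentence about observables (Example (6)). Our machine computes upper and lower bounds. Each bound comes from an optimization problem posed on the sample, together with a formal proof that its limiting value is a bound. The main work is to show that if the bounds do not meet, then no scientist succeeds.

## 2 Paradigm

Fix a countable, decidable vocabulary. FORM and SEN denote the formulas and sentences of first-order logic with identity and an additional quantifier $Q$. We treat $\forall$ as an abbreviation.

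**(1) DEFINITION:** A *population* is a structure $\mathcal S$ whose domain is a standard Borel space, together with a Borel probability measure $\mu$, such that every formula defines a Borel relation. Here $Qy\,\varphi$ means that the set of $y$ satisfying $\varphi$ has positive measure. For $T\subseteq\mathrm{SEN}$, $\mathrm{POP}(T)$ is the class of populations satisfying $T$.

Fix a computable list $\beta_1,\beta_2,\dots$ of atomic formulas, each containing a variable. The list need not include all such formulas. Let $c_1,c_2,\dots$ be new constants. $O_N$ is the finite set of sentences obtained from $\beta_1,\dots,\beta_N$ by substituting constants among $c_1,\dots,c_N$ for the variables. The members of $\bigcup_NO_N$ are called *observable*.

Given a population, let $X_1,X_2,\dots$ be independent with distribution $\mu$, and let $c_n$ name $X_n$. The resulting random truth assignment on $O_N$ is the *data* $D_N$. A *scientist* $\Psi$ assigns to each $N$ and each truth assignment on $O_N$ a real number, which may be random. No computability is required.

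**(2) DEFINITION:** A *parameter* $f(x_1,\dots,x_k)$ is a function, with rational values in $[0,1]$, of the truth-values of finitely many formulas with free variables among $x_1,\dots,x_k$. Its value in $\mathcal S$ is
$$f(\mathcal S)=E\,f(X_1,\dots,X_k).$$
A sentence is a parameter with $k=0$, whose value is its truth-value.

**(3) DEFINITION:** Let $T\subseteq \mathrm{SEN}$, parameter $f$ and $\delta\ge0$ be given.

(a) $\Psi$ *$\delta$-estimates $f$ in $T$* if for every $\mathcal S\in\mathrm{POP}(T)$ and $\varepsilon>0$,
$$P\big(|\Psi(D_N)-f(\mathcal S)|<\delta+\varepsilon\big)>1/2\quad\text{for all sufficiently large }N.$$

(b) $\Psi$ *strongly $\delta$-estimates $f$ in $T$* if for every $\mathcal S\in\mathrm{POP}(T)$ and $\varepsilon>0$ there are $C,\kappa>0$ such that
$$P\big(|\Psi(D_N)-f(\mathcal S)|>\delta+\varepsilon\big)\le Ce^{-\kappa N}\quad\text{for all }N.$$

We call $f$ *estimable in $T$* if some scientist $0$-estimates it in $T$.

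For $\delta=0$, (a) is weaker than convergence in probability and (b) is stronger than almost sure convergence. A sentence is estimable just when some scientist is eventually more likely than not to give its truth-value. A strong estimate of a sentence, once rounded, almost surely stabilizes on its truth-value.

**(4) EXAMPLE:** If $T$ contains $\forall xQy(x=y)$, its populations are countable and $Q$ means $\exists$. The sample almost surely exhausts the domain. So when every atomic formula containing a variable is on the list, the sentences detectable in the sense of OSW are estimable. By contrast, $\forall x\neg Qy(x=y)$ holds only in uncountable populations.

**(5) EXAMPLE:** Taking $f(x)$ to be the truth-value of $Qy(x=y)$ gives the total mass of the atoms of $\mu$. Taking $\neg Qy\,R(x,y)$ gives the proportion of a network with almost no neighbors. The mean difference between two unobserved attributes is a parameter after rescaling, and so is the covariance of two definable attributes.

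**(6) EXAMPLE:** Let $R$ and identity be observable, and let $\sim$ be unobservable. $T$ says that $R$ is a graph, that individuals have measure zero, that $\sim$ is an equivalence relation whose classes have positive measure, and that either all classes are cliques or all are independent sets. Let $\theta$ say that all are cliques.

There are countably many classes, so $N$ draws almost surely meet $o(N)$ of them. If $\theta$ holds, the sample therefore has a clique of linear size, while its independent sets have size $o(N)$. If $\theta$ fails, the reverse is true. Hence $\theta$ is estimable.

Nevertheless $\theta$ is not equivalent over $T$ to any sentence about $R$ and identity. Take the domain $\omega\times2^\omega$, and give the block $Y_m=\{m\}\times2^\omega$ coin-tossing measure scaled by $2^{-m-1}$. Assign to $Y_m$ a label in $\omega$ and a compact open set $B_m\subseteq\bigcup_{n<m}Y_n$, so that every pair consisting of a label and a compact open set is used infinitely often. Let $\sim$ mean having the same label. If $x\in Y_n$ and $y\in Y_m$ have different labels and $n<m$, join them just when $x\in B_m$. Finally, make the classes all cliques or all independent.

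In either case, every one-point extension of a finite substructure that respects this choice is realized by a whole block. Thus $\exists$ and $Q$ can be eliminated, and both structures are populations of $T$. Using a fresh label realizes every one-point extension of a finite graph. So the elimination for formulas about $R$ and identity is the same in both, and they satisfy the same such sentences.

## 3 A universal scientist

An oracle machine $M$ with oracle $T$ and first input $f$ determines a deterministic scientist, written $M^T_f$.

**(7) THEOREM:** There is an oracle machine $M$ such that for all $T\subseteq\mathrm{SEN}$, all parameters $f$ and all $\delta\geq0$, if some scientist $\delta$-estimates $f$ in $T$, then $M^T_f$ strongly $2\delta$-estimates $f$ in $T$. In particular, $M^T_f$ strongly $0$-estimates every parameter estimable in $T$.

The machine is not told $\delta$. For the rest of the section, fix $T$ and $f(x_1,\dots,x_k)$. We first give the definitions needed to reduce the theorem to three lemmas.

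For each formula $\varphi(y,\bar x)$ add a Skolem function symbol $s_\varphi$ with the arity of $\bar x$. A *fact* is a sentence $\varphi(\bar t)$, where $\varphi\in\mathrm{FORM}$ and $\bar t$ are closed terms, possibly containing Skolem symbols and the constants $c_n$. Every fact is a Boolean combination of *prime* facts, namely those that are atomic or begin with a quantifier.

We shall compare several populations that look alike. For a *tag* $i\in\omega$, let $\alpha^i$ result from attaching $i$ to each prime component of the fact $\alpha$ that is not observable. Observable facts carry no tag, and so are common to all the copies. For a set $I$ of tags, the *$I$-letters* are the observable facts and the prime facts tagged from $I$. An *$I$-event* is a Boolean combination of $I$-letters, regarded as distinct propositional letters.

Suppose $g$ is a rational-valued function of finitely many events with constants among $c_1,\dots,c_N$. Then $[g]_N$ denotes its average over all permutations of these constants. An inequality between such functions is itself an event. We write $f^i$ for $f(c_1,\dots,c_k)$ with tag $i$.

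**(8) DEFINITION:** Let $i\in I$. A set of $I$-events is *$i$-closed* if it contains $\alpha^i$ for every $\alpha\in T$ and for every $\alpha$ of the following forms, where $t,u,\bar t$ are closed terms and $c$ is one of the $c_n$:

- (A1) $t=t$, and $t=u\wedge\varphi(t,\bar t)\to\varphi(u,\bar t)$;
- (A2) $\varphi(t,\bar t)\to\exists y\,\varphi(y,\bar t)$, and $\exists y\,\varphi(y,\bar t)\to\varphi(s_\varphi(\bar t),\bar t)$;
- (A3) $\varphi(c,\bar t)\to Qy\,\varphi(y,\bar t)$, if $c$ does not occur in $\bar t$;

and if it is closed under the following rules, where $\chi$ is any $I$-event:

- (R1) tautological consequence;
- (R2) permutation of the constants $c_n$;
- (R3) from $\chi\vee\chi[c'/c]$ infer $\chi$, if the constant $c'$ does not occur in $\chi$;
- (R4) from $\varphi(c,\bar t)^i\to\chi$ infer $(Qy\,\varphi(y,\bar t))^i\to\chi$, if $c$ occurs in neither $\bar t$ nor $\chi$.

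For a set $\Gamma$ of $I$-events and any tag $j$, $\mathrm{Cn}_j(\Gamma)$ is the least $j$-closed set of $(I\cup\{j\})$-events that includes $\Gamma$.

The intended reading of an event in such a set is that it holds almost surely. All the rules are finitary and effective.

**(9) DEFINITION:** A *pattern* $\pi$ of size $n\geq 1$ consists of a finite set $I$ of tags, an $I$-event $\gamma$, and a rational-valued function $g$ of finitely many $I$-events. The constants in $\gamma$ and $g$ must be among $c_1,\dots,c_n$, and their observable letters must lie in $O_n$.

Let $D$ be a truth assignment on $O_N$, with $N\ge n$. A *filling* of $D$ is an extension of $D$ to the $I$-letters over $c_1,\dots,c_N$ under which $\gamma$ is true after every permutation of these constants. Let $v(\pi,D)$ be the greatest value of $[g]_N$ under a filling, or $0$ if there is no filling or this value is negative.

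Only finitely many letters matter, so $v(\pi,D)$ is computable.

**(10) DEFINITION:** $\pi$ is *certified for $f$* if, for some tag $j\notin I$ and some $N$, the event $[g]_N\le[f^j]_N$ belongs to $\mathrm{Cn}_j(\{\gamma\})$.

The certified patterns can be enumerated with an oracle for $T$, uniformly in $f$. There are infinitely many, since $g=0$ is always certified.

**(11) LEMMA:** Let $\pi$ be a pattern and $\mathcal S$ a population.

(a) The expectations $E\,v(\pi,D_N)$ decrease to a limit $v(\pi,\mathcal S)$. For each $\varepsilon>0$, the probability that $|v(\pi,D_N)-v(\pi,\mathcal S)|>\varepsilon$ is exponentially small in $N$.

(b) If $\pi$ is certified for $f$ and $\mathcal S\in\mathrm{POP}(T)$, then $v(\pi,\mathcal S)\le f(\mathcal S)$.

Let $f^-(\mathcal S)$ be the supremum of $v(\pi,\mathcal S)$ over the patterns certified for $f$, and let $f^+=1-(1-f)^-$. By the lemma, $f^-\le f\le f^+$ on $\mathrm{POP}(T)$.

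Next we describe the obstruction to estimation. For finite sequences $s$ of distinct positive tags, define recursively
$$H()=\mathrm{Cn}_0(\emptyset),\qquad G(j,s)=\mathrm{Cn}_j(H(s)),\qquad H(j,s)=\mathrm{Cn}_0(G(j,s)).$$
Here $H()$ consists of $\{0\}$-events, and $G(j,s)$ and $H(j,s)$ consist of events whose tags are $0$, $j$ and those in $s$. By induction, these sets grow when $s$ is replaced by a sequence containing it as a subsequence. Their definition is unaffected by renaming the positive tags.

**(12) DEFINITION:** Let $m\ge\max(k,1)$ and let $d>0$ be rational. Write $\mathrm{gap}^j$ for the event
$$\big|[f^0]_m-[f^j]_m\big|\ge d.$$
We call $f$ *$(m,d)$-ambiguous in $T$* if there is no $L\geq1$ with
$$\neg(\mathrm{gap}^1\wedge\dots\wedge\mathrm{gap}^L)\in H(1,\dots,L).$$

Tag $0$ stands for the actual population. Tags $1,2,\dots$ stand for rivals, each of which can imitate it for a while although it gives $f$ a different value.

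**(13) LEMMA:** If $f(\mathcal S)-f^-(\mathcal S)>d$ for some $\mathcal S\in\mathrm{POP}(T)$, then $f$ is $(m,d)$-ambiguous in $T$ for every $m\ge\max(k,1)$.

**(14) LEMMA:** Suppose $f$ is $(m,d)$-ambiguous in $T$, where $m+1$ is a power of $2$ and $d>2\delta+2k^2/(m+1)$. Then no scientist $\delta$-estimates $f$ in $T$.

PROOF OF THEOREM (7) FROM LEMMAS (11), (13) AND (14): The machine enumerates the patterns $\pi_1,\pi_2,\dots$ certified for $f$ and the patterns $\rho_1,\rho_2,\dots$ certified for $1-f$. Given data $D$ on $O_N$, it considers each $\ell\geq1$ for which the first $\ell$ members of both lists appear within $N$ steps and have size at most $N$. It computes
$$A_\ell=\max_{i\le\ell}v(\pi_i,D),\qquad B_\ell=1-\max_{i\le\ell}v(\rho_i,D),$$
and outputs $\max_\ell\min(A_\ell,B_\ell)$. If there is no such $\ell$, it outputs $0$.

Fix $\mathcal S\in\mathrm{POP}(T)$ and $\varepsilon>0$. Choose $\ell_0$ so that the limiting values of $A_{\ell_0}$ and $B_{\ell_0}$ are within $\varepsilon/2$ of $f^-(\mathcal S)$ and $f^+(\mathcal S)$ respectively. By (11)a, except with exponentially small probability, $A_{\ell_0}$ and $B_{\ell_0}$ are themselves within $\varepsilon$ of these numbers.

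Now $A_\ell$ increases with $\ell$ and $B_\ell$ decreases. So for large $N$ the output lies between $\min(A_{\ell_0},B_{\ell_0})$ and $\max(A_{\ell_0},B_{\ell_0})$. Hence, except with exponentially small probability,

**(15)** $\qquad f^-(\mathcal S)-\varepsilon\ \le\ M^T_f(D_N)\ \le\ f^+(\mathcal S)+\varepsilon.$

Suppose some scientist $\delta$-estimates $f$ in $T$. If $f(\mathcal S)-f^-(\mathcal S)>2\delta$, choose a rational $d$ strictly between these two numbers. Then (13) and (14), with $m$ large, give a contradiction. So $f(\mathcal S)-f^-(\mathcal S)\le2\delta$. Applying this to $1-f$ gives $f^+(\mathcal S)-f(\mathcal S)\le2\delta$. The theorem now follows from (15). ■

The proofs of (11) and (13) use random truth assignments. An *$I$-law* is a probability measure on the truth assignments to the $I$-letters that is invariant under permutations of the constants. The $I$-laws form a compact convex set in the weak topology. For a law $\Lambda$, let $\mathrm{AS}(\Lambda)$ be the set of events of probability $1$.

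A Borel relation has a universally measurable uniformizing function, by the Jankov-von Neumann theorem and the measurability of analytic sets (Kechris, 1995, 18.1 and 21.10). For each population $\mathcal S$, fix such functions to interpret the Skolem symbols. Universally measurable functions are closed under composition. So letting $c_n$ name $X_n$ gives a joint distribution to the truth-values of all facts. We say that $\Lambda$ *shows $\mathcal S$ at $i$* if this is its distribution on the $\{i\}$-letters.

**(16) LEMMA:** If $\Lambda$ shows a member of $\mathrm{POP}(T)$ at $i$, then $\mathrm{AS}(\Lambda)$ is $i$-closed.

PROOF: The members of $T$, (A1) and (A2) hold always, and (A3) holds almost surely by Fubini's theorem. (R1) and (R2) are clear.

For (R3), consider the events $\neg\chi[c_n/c]$ for $c_n$ not in $\chi$. They have the same probability, and the premise makes their pairwise intersections null. There are infinitely many of them, so their probability is $0$.

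For (R4), the premise and invariance show that almost surely $\varphi(c_n,\bar t)^i\to\chi$ holds for all $c_n$ outside $\bar t$ and $\chi$. Almost surely, if $(Qy\,\varphi(y,\bar t))^i$ holds, then $\varphi(c_n,\bar t)^i$ holds for infinitely many $n$. The conclusion follows. ■

PROOF OF LEMMA (11): We use the inequality of Hoeffding (1963, Sec. 5). Let $h$ be a function of $n$ arguments with values in an interval of length $b$. Let $U$ be its average over all injective $n$-tuples from $N$ independent, identically distributed variables. Then each of the events $U\ge Eh+\xi$ and $U\le Eh-\xi$ has probability at most $\exp(-2\lfloor N/n\rfloor\xi^2/b^2)$.

(a) Let $\pi$ have size $n$, and write $V_N=v(\pi,D_N)$. A filling of a sample restricts to a filling of each subsample. Hence, for $n\le n'\le N$, $V_N$ is at most the average value of $\pi$ over the subsamples of size $n'$. Taking expectations shows that $EV_N$ decreases to some $v\ge0$.

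Choosing $n'$ with $EV_{n'}<v+\varepsilon/2$ and applying Hoeffding's inequality bounds $P(V_N>v+\varepsilon)$ exponentially. Since the $V_N$ are uniformly bounded and $EV_N\ge v$, it also follows that $V_N\to v$ in probability.

For the lower tail we may assume $v>\varepsilon$. Fix $N\geq n$ and let $K\to\infty$. With probability $1-o(1)$, $D_K$ has a filling with $[g]_K>v-\varepsilon/3$. Draw $N$ indices independently and uniformly from $\{1,\dots,K\}$. With probability $1-o(1)$ they are distinct. Conditional on this, they select data distributed as $D_N$, and the filling restricts to a filling of these data.

The resulting $[g]_N$ is an average of the kind covered by Hoeffding's inequality, with the indices as the independent variables and with $g$ read as $0$ on tuples containing a repetition. Its mean is $[g]_K+o(1)$. So, if $|g|<b$,
$$P(V_N<v-\varepsilon)\le\exp\!\big(-2\lfloor N/n\rfloor(\varepsilon/3)^2/(2b)^2\big)+o(1).$$
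Letting $K\to\infty$ proves (a).

(b) We may assume $v>0$. Let $j$ be as in (10). Draw $K$ individuals and give the $\{j\}$-letters over $c_1,\dots,c_K$ their true values. Give the remaining $I$-letters over these constants their values in an optimal filling of $D_K$, if there is one. Make all letters not yet assigned false, and permute $c_1,\dots,c_K$ uniformly at random.

Let $\Lambda$ be a subsequential weak limit as $K\to\infty$. It is a law showing $\mathcal S$ at $j$. Since $V_K\to v>0$ in probability, $\gamma\in\mathrm{AS}(\Lambda)$ and $E_\Lambda g=v$. By (16), $\mathrm{Cn}_j(\{\gamma\})\subseteq\mathrm{AS}(\Lambda)$. Taking expectations in the certifying inequality gives $v\le E_\Lambda f^j=f(\mathcal S)$. ■

For the remaining two lemmas we need types. Let $\Gamma$ be an $i$-closed set of $I$-events, and let $C$ be any set, whose members will be used in place of the constants $c_n$. A set of $I$-events over $C$ is *$\Gamma$-consistent* if no finite conjunction of its members has its negation in $\Gamma$, after the constants are renamed injectively into $c_1,c_2,\dots$. By (R2) the choice of renaming does not matter.

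A *$\Gamma$-type over $C$* is a maximal $\Gamma$-consistent set. By (R1), every consistent set extends to a type, and types correspond to truth assignments. An event over $c_1,\dots,c_N$ belongs to $\Gamma$ just when it belongs to every $\Gamma$-type over these constants.

The next lemma turns the absence of good certified patterns into the existence of a rival.

**(17) LEMMA:** Let $\mathcal S\in\mathrm{POP}(T)$. Let $\Lambda$ be an $I$-law showing $\mathcal S$ at $0$, where $I$ is finite, and let $j\notin I$. Then $\Lambda$ extends to an $(I\cup\{j\})$-law $\Lambda'$ such that
$$\mathrm{Cn}_j(\mathrm{AS}(\Lambda))\subseteq\mathrm{AS}(\Lambda')\qquad\text{and}\qquad E_{\Lambda'}f^j\le f^-(\mathcal S).$$

PROOF: Write $r=f^-(\mathcal S)$ and $\Delta=\mathrm{Cn}_j(\mathrm{AS}(\Lambda))$. Let $\mathfrak M$ be the compact convex set of $(I\cup\{j\})$-laws under which every member of $\Delta$ holds almost surely. It is nonempty, because by (16) it contains the extension of $\Lambda$ in which tag $j$ copies tag $0$.

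Suppose the lemma fails. List the $I$-events as $\chi_1,\chi_2,\dots$ and put
$$F_K(\Lambda')=E_{\Lambda'}f^j+K\sum_{i\le K}|\Lambda'(\chi_i)-\Lambda(\chi_i)|.$$
These continuous functions increase with $K$, and at each point of $\mathfrak M$ one of them exceeds $r$. By compactness there are $K$ and $\xi>0$ with $F_K\ge r+3\xi$ throughout $\mathfrak M$.

Apply the minimax theorem for continuous functions affine in each argument on a product of compact convex sets (Sion, 1958). It gives $a_1,\dots,a_K\in[-K,K]$ such that
$$E_{\Lambda'}f^j-\sum_{i\le K}a_i\big(\Lambda'(\chi_i)-\Lambda(\chi_i)\big)\ge r+3\xi\qquad\text{for all }\Lambda'\in\mathfrak M.$$
Let $g$ be a rational-valued function of $\chi_1,\dots,\chi_K$ that is within $\xi/2$ of
$$r+2\xi+\sum_{i\le K}a_i\big(1_{\chi_i}-\Lambda(\chi_i)\big).$$
Then $E_\Lambda g>r$, while $E_{\Lambda'}g<E_{\Lambda'}f^j$ for all $\Lambda'\in\mathfrak M$.

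We claim that the event $[g]_N\le[f^j]_N$ is in $\Delta$ for some $N$. Otherwise, for each large $N$ choose a $\Delta$-type over $c_1,\dots,c_N$ in which it fails, and permute these constants uniformly at random. A subsequential weak limit of these random truth assignments is a member of $\mathfrak M$ with $Eg\ge Ef^j$. This is impossible.

The derivation of the inequality uses finitely many members of $\mathrm{AS}(\Lambda)$. Let $\gamma$ be their conjunction. Then $I,\gamma,g$ form a pattern $\pi$ certified for $f$. Under $\Lambda$, the observables are distributed as in $\mathcal S$, and the other letters almost surely supply a filling. Hence $v(\pi,\mathcal S)\ge E_\Lambda g>r$, contrary to the definition of $r$. ■

PROOF OF LEMMA (13): Let $\Lambda_0$ be the $\{0\}$-law showing $\mathcal S$ at $0$. Apply (17) repeatedly to obtain $\{0,\dots,j\}$-laws $\Lambda_j$, each extending the last. All of them show $\mathcal S$ at $0$, so each $\mathrm{AS}(\Lambda_j)$ is $0$-closed. By induction,
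$$H(j,j-1,\dots,1)\subseteq\mathrm{AS}(\Lambda_j).$$

Put $\xi=f(\mathcal S)-f^-(\mathcal S)-d>0$. Given $L$, choose $K\ge L/\xi$ and work under $\Lambda_K$. For $1\le j\le K$, the difference $[f^0]_m-[f^j]_m$ is at most $1$ and has expectation at least $d+\xi$. So $\mathrm{gap}^j$ has probability at least $\xi$, and the expected number of these events that occur is at least $L$.

It follows that $\mathrm{gap}^{j_1}\wedge\dots\wedge\mathrm{gap}^{j_L}$ has positive probability for some $K\geq j_1>\dots>j_L\geq1$. Its negation is therefore not in $H(K,\dots,1)$, and so not in the subset $H(j_1,\dots,j_L)$. Renaming the tags $j_1,\dots,j_L$ as $1,\dots,L$ gives the lemma. ■

To prove (14) we must build populations. We use $2^\omega$ with coin-tossing measure, and identify a binary string with the set of its infinite extensions.

**(18) DEFINITION:** Let $\Gamma$ be $i$-closed.

(a) A *$\Gamma$-sketch* is a pair $(J,p)$. Here $J$ is a finite nonempty set of strings, called *cells*, which together with one further string $1^w$, the *reserve*, partition $2^\omega$. The second component $p$ is a $\Gamma$-type over $J$. The *mesh* is the greatest measure of a cell or the reserve.

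(b) $(J',p')$ *refines* $(J,p)$ if every cell of $J$ is a union of cells of $J'$, and $p$ is carried into $p'$ by every renaming that replaces each cell by one of its subcells.

(c) A *requirement* consists of a formula $\varphi(y,\bar z)$ and terms $\bar t(x_1,\dots,x_n)$, which may contain Skolem symbols. A refinement *attends to it at $i$* if $J\subseteq J'$ and, for each tuple $\bar u$ of distinct cells of $J$ with $(Qy\,\varphi(y,\bar t(\bar u)))^i\in p$, there is $u'\in J'\setminus J$ with $\varphi(u',\bar t(\bar u))^i\in p'$.

(d) A *run at $i$* is a sequence of sketches, each refining its predecessor, whose mesh tends to $0$ and in which every requirement is attended to at $i$ infinitely often.

**(19) LEMMA:** Let $\Gamma$ be $i$-closed. Every $\Gamma$-sketch has a refinement with at most half its mesh, and a refinement attending at $i$ to any given requirement. Hence it begins a run of $\Gamma$-sketches at $i$.

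PROOF: Let $u$ be a cell, with halves $u0$ and $u1$. The set $p[u0/u]\cup p[u1/u]$ is consistent. Otherwise $\neg\chi[u0/u]\vee\neg\chi[u1/u]$ would be in $\Gamma$, up to renaming, for some $\chi\in p$, and (R3) would put $\neg\chi$ in $\Gamma$. Extend this set to a type, and split each of the original cells in turn in this way. Then make $1^w0$ a cell, leaving $1^{w+1}$ in reserve, and extend the type once more. This halves the mesh.

Next suppose $(Qy\,\varphi(y,\bar t(\bar u)))^i\in p$, and let $u'$ be a new cell taken from the reserve in the same way. Then $p\cup\{\varphi(u',\bar t(\bar u))^i\}$ is consistent. Otherwise $\varphi(u',\bar t(\bar u))^i\to\neg\chi$ would be in $\Gamma$ for some $\chi\in p$, and (R4) would make $p$ inconsistent. Extend to a type and repeat for each of the finitely many tuples $\bar u$. ■

The *$i$-part* of a sketch is obtained by keeping only its $\{i\}$-events. The next lemma uses only the $i$-parts of a run.

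**(20) LEMMA:** Every run $(J_s,p_s)_{s\in\omega}$ at $i$ generates a population $\mathcal U\in\mathrm{POP}(T)$ with the following properties.

(a) For each $s$ and $N$, the data $D_N$ from $\mathcal U$ can be obtained from $N$ independent random points of $2^\omega$. Except with probability at most $N^2\cdot\mathrm{mesh}(J_s)$, these points lie in distinct cells of $J_s$, and then $D_N$ is what $p_s$ says about those cells.

(b) If $J_0$ consists of $m\ge k$ cells, each of measure $1/(m+1)$, then $f(\mathcal U)$ is within $k^2/(m+1)$ of the value of $[f^i]_m$ in $p_0$.

PROOF: Let $\Omega=2^\omega\setminus\{1^\omega\}$. Any finitely many distinct points $\bar\eta$ of $\Omega$ eventually lie in distinct cells $\bar u$ of $J_s$. Put the fact $\alpha(\bar\eta)$ into $p$ if then $\alpha(\bar u)^i\in p_s$. By refinement this does not depend on $s$. So $p$ is a truth assignment to the facts over $\Omega$, and it satisfies $T$ and (A1)–(A3).

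Let $Z$ be the set of closed terms over $\Omega$. Each is uniquely $t(\bar\eta)$, where the variables of $t(x_1,\dots,x_n)$ first occur in the order shown and $\bar\eta$ is injective. This represents $Z$ as a countable disjoint union of open subsets of the spaces $\Omega^n$. Thus $Z$ is a $\sigma$-compact Polish space.

For a formula $\varphi(x_1,\dots,x_n)$, let $Z_\varphi=\{\bar t\in Z^n:\varphi(\bar t)\in p\}$. Divide $Z^n$ into countably many locally closed pieces by fixing the forms of the terms and the coincidences among the points of $\Omega$ occurring in them. On each piece $Z_\varphi$ is relatively clopen. So both $Z_\varphi$ and its complement are $\sigma$-compact.

By (A1), $Z_{x=y}$ is an equivalence relation, and a congruence for the original vocabulary. Its classes are $G_\delta$, and the saturation of every open set is $\sigma$-compact. By Srivastava's theorem, an equivalence relation on a Polish space has a Borel selector if its classes are $G_\delta$ and the saturations of open sets are Borel (Kechris, 1995, 18.20(iii)). Write $\langle t\rangle$ for the representative selected for $t$.

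Let $\mathcal U$ be the term structure on the Borel set of representatives. Give it the image of coin-tossing measure under $\eta\mapsto\langle\eta\rangle$. We show by induction on $\varphi$ that
$$\mathcal U\models\varphi(\langle\bar t\rangle)\quad\text{iff}\quad\varphi(\bar t)\in p.$$
The atomic and Boolean cases are immediate, and (A2) handles $\exists$.

If $Qy\,\varphi(y,\bar t)\notin p$, then by (A3), $\varphi(\eta,\bar t)\in p$ only for the finitely many $\eta$ occurring in $\bar t$, at most. These form a null set. If $Qy\,\varphi(y,\bar t)\in p$, consider a stage that attends to the corresponding requirement after the points in $\bar t$ have been separated into distinct cells. It provides a cell all of whose points $\eta$ satisfy $\varphi(\eta,\bar t)\in p$, and that cell has positive measure. This completes the induction. All definable relations are therefore Borel, and $\mathcal U\in\mathrm{POP}(T)$.

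Finally, $N$ random points fail to lie in distinct cells with probability at most $\big(N+\binom N2\big)\cdot\mathrm{mesh}\le N^2\cdot\mathrm{mesh}$. This gives (a). For (b), take $N=k$ and note that, conditional on being distinct, the cells form a uniformly distributed injective tuple. ■

PROOF OF LEMMA (14): For $j\ge1$ put
$$H_j=\bigcup_{L\ge j}H(j,\dots,L),\qquad G_j=\bigcup_{L\ge j}G(j,\dots,L).$$
These are increasing unions, consisting of events with tags in $\{0,j,j+1,\dots\}$. Hence $H_j$ is $0$-closed, $G_j$ is $j$-closed, and
$$H_1\supseteq G_1\supseteq H_2\supseteq G_2\supseteq\cdots.$$
So an $H_j$-sketch is a $G_j$-sketch, and a $G_j$-sketch becomes an $H_{j+1}$-sketch when tag $j$ is forgotten.

By ambiguity, $\{\mathrm{gap}^j:j\ge1\}$ is $H_1$-consistent. Take $m$ cells of measure $1/(m+1)$, identify them with $c_1,\dots,c_m$, and choose an $H_1$-type $p_0$ over them containing every $\mathrm{gap}^j$. Let $a_j$ be the value of $[f^j]_m$ in $p_0$, so that $|a_0-a_j|\ge d$ for $j\ge1$.

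Suppose that $\Psi$ $\delta$-estimates $f$ in $T$. Choose $\varepsilon>0$ with $d\ge2\delta+2\varepsilon+2k^2/(m+1)$. List the requirements so that each occurs infinitely often. Starting from the sketch just chosen, we carry out the following rounds.

*Round $j$:* We are given an $H_j$-sketch. By (19), refine it so as to attend at $0$ to the $j$th requirement, and then halve its mesh.

Regard the result as a $G_j$-sketch and continue it to a run at $j$. The $j$-parts of all the earlier sketches may be prefixed to the $j$-parts of this run. So by (20) it generates $\mathcal U_j\in\mathrm{POP}(T)$ with
$$|f(\mathcal U_j)-a_j|\le k^2/(m+1).$$
Choose $N_j\ge j$ and $\xi_j>0$ such that, in $\mathcal U_j$,
$$P\big(|\Psi(D_{N_j})-f(\mathcal U_j)|<\delta+\varepsilon\big)>1/2+\xi_j.$$
Follow the run until $N_j^2\cdot\mathrm{mesh}<\xi_j$. Stop there, forget tag $j$, and pass the resulting $H_{j+1}$-sketch to round $j+1$.

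The $0$-parts of the sketches we have passed through form a run at $0$ of $H()$-sketches. By (20) it generates $\mathcal S\in\mathrm{POP}(T)$ with $|f(\mathcal S)-a_0|\le k^2/(m+1)$. Hence $|f(\mathcal S)-f(\mathcal U_j)|\ge2(\delta+\varepsilon)$ for every $j$.

Observable facts carry no tag, so the runs for $\mathcal S$ and $\mathcal U_j$ agree on them at the last sketch of round $j$. By (20)a, the distributions of $D_{N_j}$ in the two populations differ by less than $\xi_j$ in total variation. Thus in $\mathcal S$ too,
$$P\big(|\Psi(D_{N_j})-f(\mathcal U_j)|<\delta+\varepsilon\big)>1/2.$$
This event excludes $|\Psi(D_{N_j})-f(\mathcal S)|<\delta+\varepsilon$. Since $N_j\to\infty$, $\Psi$ fails in $\mathcal S$, a contradiction. ■

Theorem (7) is now proved. The lemmas also characterize the solvable problems by finite derivations.

**(21) COROLLARY:**

(a) A parameter $f$ is estimable in $T$ iff for every rational $d>0$ there is $m\geq\max(k,1)$ such that $f$ is not $(m,d)$-ambiguous in $T$.

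(b) A sentence $\theta$ is estimable in $T$ iff for some $L\geq1$,
$$\bigvee_{j=1}^L(\theta^0\leftrightarrow\theta^j)\ \in\ H(1,\dots,L).$$

(c) The sentences estimable in $T$ are recursively enumerable in $T$, and each of them is estimable in some finite subset of $T$.

PROOF: (a) Necessity is (14) with $\delta=0$. For sufficiency, note that ambiguity is the same for $f$ and $1-f$. So (13) gives $f^-=f=f^+$ on $\mathrm{POP}(T)$, and (15) applies.

(b) When $k=0$ and $d\le1$, $\mathrm{gap}^j$ is equivalent to $\neg(\theta^0\leftrightarrow\theta^j)$ for every $m$. Now apply (a).

(c) Membership in $H(1,\dots,L)$ is witnessed by a finite derivation from finitely many members of $T$. ■

## 4 Estimation from noisy data

We now weaken the data available to the machine, while leaving its competitors' data intact. Let $q<1/2$ be a nonnegative rational. In *$q$-noisy data*, the truth-value of each observable sentence is reversed with probability $q$, independently of the sample and of the other reversals. A sentence once misreported stays misreported.

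**(22) THEOREM:** There is an oracle machine that takes $f$ and $q$ as inputs and has the following property. If some scientist $\delta$-estimates $f$ in $T$ from noiseless data, then in every $\mathcal S\in\mathrm{POP}(T)$ the machine's outputs $Y_N$ on $q$-noisy data, with oracle $T$, satisfy
$$\limsup_N|Y_N-f(\mathcal S)|\le2\delta\quad\text{almost surely.}$$

PROOF: It suffices to compute from noisy data, uniformly in $\pi$ and $q$, a statistic that converges almost surely to $v(\pi,\mathcal S)$. Use these statistics in place of $v(\pi,D_N)$ in the machine of Section 3. The argument for (15) then shows that almost surely all limit points of the output lie in $[f^-(\mathcal S),f^+(\mathcal S)]$. We have already shown that both endpoints are within $2\delta$ of $f(\mathcal S)$.

For $n$ at least the size of $\pi$, the function $D\mapsto v(\pi,D)$ on $\{0,1\}^{O_n}$ is given by a multilinear polynomial with rational coefficients. Replace each noisy bit $y$ by $(y-q)/(1-2q)$ and evaluate the polynomial, obtaining $W_n$. Conditional on the sample, the corrected bits are independent and their means are the true bits. So $EW_n=E\,v(\pi,D_n)$. We can also compute an integer $b_n\ge1$ bounding $|W_n|$.

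Let $\overline W_n$ be the average of this statistic over the first $n^4b_n^2$ disjoint blocks of $n$ draws. Every observable sentence contains one of the constants $c_1,c_2,\dots$, so the blocks involve disjoint sets of sentences and are independent. By Chebyshev's inequality,
$$P\big(|\overline W_n-EW_n|>1/n\big)\le n^{-2}.$$
By the Borel-Cantelli lemma and (11)a, $\overline W_n\to v(\pi,\mathcal S)$ almost surely. After $N$ draws, use $\overline W_n$ for the largest $n$ with $n^5b_n^2\le N$, or $0$ if there is none. ■

## 5 Numerical background knowledge

Theorem (7) allows numerical questions but only qualitative background knowledge. The asymmetry cannot be removed: one equation between the probabilities of two observable conditions is enough to defeat every machine. The equation below is a vanishing sum of squares, a device familiar from finitely forcible graphons (Lovász & Szegedy, 2011). The last step is the appeal to Tarski's theorem that OSW use for second-order logic.

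**(23) PROPOSITION:** Let the vocabulary be $\{0,S,+,\times,<\}$, and let every atomic formula containing a variable be on the observable list. There are a finite $T\subseteq\mathrm{SEN}$ and quantifier-free formulas $\varphi_1(x,y,z)$, $\varphi_2(x,y,z)$ with the following property. Let $\mathcal K$ consist of the members of $\mathrm{POP}(T)$ in which $\varphi_1$ and $\varphi_2$ have equal probability, and read (3) with $\mathcal K$ in place of $\mathrm{POP}(T)$. Then:

(a) every first-order sentence is estimable;

(b) no Turing machine, given a first-order sentence $\theta$ as input, $0$-estimates $\theta$ for every such $\theta$.

PROOF: Let $T$ say that $<$ is a linear order with least element $0$ and immediate successor function $S$, that $+$ and $\times$ satisfy their recursion equations, and that $\forall xQy(x=y)$. Put
$$\varphi_1=(y=x\wedge z=x)\vee(x<y\wedge x<z),$$
$$\varphi_2=(y=x\wedge x<z)\vee(x<y\wedge z=x).$$
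The difference of their probabilities is
$$\int\big(\mu\{x\}-\mu\{y:x<y\}\big)^2\,d\mu(x).$$
Every point has positive mass. So in a member of $\mathcal K$ we have $\mu\{x\}=\mu\{y:x<y\}$ for all $x$. Each predecessor of $x$ then has mass at least $\mu\{x\}$, and hence $x$ has finitely many predecessors.

It follows that, up to isomorphism, $\mathcal K$ has exactly one member: the standard model of arithmetic with $\mu\{n\}=2^{-n-1}$. Each sentence is therefore estimated by a constant scientist, which proves (a).

The distribution of $D_N$ in this population is computable. If a machine $M$ were as described in (b), then $\theta$ would be true in the standard model just when
$$P\big(M(\theta,D_N)>1/2\big)>1/2\quad\text{for all sufficiently large }N.$$
This would be an arithmetical definition of arithmetical truth, which is impossible. ■

We have not determined whether the factor $2$ in Theorem (7) can be lowered when $\delta>0$.
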